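\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}

\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}

\ShortHeadings{}{}
\firstpageno{1}

\begin{document}

\title{How strong must the Hessian Lipschitz assumption be?\\
Minimax dimension dependence of Langevin integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\editor{}

\maketitle

\begin{abstract}
Paulin and Whalley repaired the $\mathcal{O}(d^{1/4})$ local error analysis of the UBU integrator by measuring the Lipschitz constant of the Hessian in the Frobenius norm instead of the operator norm. We ask how much of this strengthening the best possible integrator needs. Suppose that the Hessian is $1$-Lipschitz in the Schatten $p$-norm, $2\le p\le\infty$. We show that following a stationary trajectory of underdamped Langevin dynamics to accuracy $\epsilon\in[1/d,1]$ takes
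\[
\min\big\{d^{1/3}\epsilon^{-2/3},\ d^{\frac25(1-\frac1p)}\epsilon^{-2/5}\big\}
\]
gradient evaluations, up to constants if $p=2$ and up to a factor $(\log d)^{1/3}$ otherwise. So the Frobenius norm gives $d^{1/5}$, a pathwise $d^{1/4}$ guarantee exists exactly when $p\le 8/3$, and for $p\ge6$ the exponent is the same as with no assumption on third derivatives. The lower bound holds for all randomized adaptive algorithms, even if they see the whole Brownian path and all derivatives of the potential at each query point. Operator norm bounds on any fixed number of further derivatives leave the exponent at $1/3$. The upper bound is attained by an explicit integrator with three gradient evaluations per step.
\end{abstract}

\section{Introduction}

In \cite{Sanz-Serna2021} and its correction \citep{PW24}, sampling guarantees are derived by comparing an integrator with a stationary solution of underdamped Langevin dynamics driven by the same noise. With their friction $\gamma=2$, and with $c=1$, the dynamics of $\xi=(v,x)\in\RR^{2d}$ read
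\begin{equation}\label{eq:ULD}
\begin{split}
dv&=-2v\,dt-\nabla f(x)\,dt+2\,dW(t),\\
dx&=v\,dt.
\end{split}
\end{equation}
The invariant measure $\pi^*$ has density proportional to $\exp(-f(x)-\frac12\|v\|^2)$, and we always take $\xi(0)\sim\pi^*$. The correction shows that the dimension dependence of the error estimate for one integrator depends on the norm in which the Hessian of $f$ is Lipschitz. In this paper we determine how the smallest error achievable by any algorithm depends on that norm.

\subsection{Assumptions}

We write $\cH$ for the Hessian of $f$ and $\cH'(x)[u]\in\RR^{d\times d}$ for its derivative in the direction $u$. The Schatten norm $\|\cdot\|_{S_p}$ of a matrix is the $\ell^p$ norm of its singular values. For a $k$-tensor $T$, $\|T\|_{\op}$ is the supremum of $T[u_1,\dots,u_k]$ over unit vectors. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_k$ a constant that depends only on $k$. Since our interest is in the dimension, we fix the condition number.

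\begin{assumption}\label{assum:convex}
$f:\RR^d\to\RR$ is of class $C^3$, and $\frac12 I_d\preceq\cH(x)\preceq 2I_d$ for all $x\in\RR^d$.
\end{assumption}

\begin{assumption}\label{assum:schatten}
For given $p\in[2,\infty]$ and $\lambda>0$,
\[
\|\cH'(x)[u]\|_{S_p}\le\lambda\|u\|\qquad\text{for all }x,u\in\RR^d .
\]
\end{assumption}

Let $\cC_p(\lambda)$ be the class of potentials that satisfy both assumptions. The two endpoints are the two conditions compared in \cite{PW24}. For $p=\infty$ we have the Hessian Lipschitz condition $\|\cH'\|_{\{1\}\{2\}\{3\}}\le\lambda$. For $p=2$ we have the strongly Hessian Lipschitz condition $\|\cH'\|_{\{1,2\}\{3\}}\le\lambda$ of \cite{chen2023does}. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\cC_p(\lambda)\subset\cC_2(\Lambda),\qquad \Lambda=\lambda\,d^{1/2-1/p}.
\end{equation}

\subsection{Minimax strong error}

\begin{definition}\label{def:error}
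The input of an $N$-query algorithm consists of $\xi(0)$, the path $(W(t))_{0\le t\le1}$ and an independent random seed. The algorithm chooses points $z_1,\dots,z_N\in\RR^d$ in turn, receives $\nabla f(z_l)$ after choosing $z_l$, and outputs $\hat X\in\RR^d$. Each choice is a measurable function of the input and the earlier answers. For a class $\cC$ of potentials, let
\[
e_N(\cC)=\inf_{\text{algorithms}}\ \sup_{f\in\cC}\ \big(\EE\|x(1)-\hat X\|^2\big)^{1/2}.
\]
We define $\underline e_N(\cC)$ in the same way, except that $f$ ranges over the $C^\infty$ members of $\cC$ and each query returns $f(z_l)$ together with the derivatives of $f$ of all orders at $z_l$.
\end{definition}

Clearly $\underline e_N\le e_N$. We prove lower bounds for $\underline e_N$ and upper bounds for $e_N$.

\section{Lower bounds on the dimension dependence}

In \cite{PW24} the UBU integrator with stepsize $h$ is shown to have error $\mathcal{O}(d^{1/2}h^2)$ on $\cC_2(1)$, whereas their bound on $\cC_\infty(1)$ is $\mathcal{O}(dh^2)$. They remark, without proving a lower bound, that the Hessian Lipschitz assumption cannot give $\mathcal{O}(d^{1/4})$ guarantees. The analyses of other high order methods meet the same difficulty. On $\cC_\infty(1)$ the shifted ODE method of \cite{FLO21} takes $\mathcal{O}(d^{2/5}\epsilon^{-2/5})$ steps, each an exact ODE solve. The scheme of \cite{Scott25} has error $\mathcal{O}(dh^2)$, and $\mathcal{O}(d^{3/2}h^3)$ with one more derivative bounded in operator norm. At fixed accuracy, all of these operator norm bounds are worse than the bound $\mathcal{O}(d^{1/2}h^{3/2})$ for the randomized midpoint method \citep{ShenLee19}, which uses no third derivatives.

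The closest lower bound is that of \cite{CLW21}. They prove that $d^{1/2}N^{-3/2}$ is the optimal strong error with $N$ gradient queries when only the Hessian is bounded, for trajectories started at the minimizer. Their hard potentials have third derivatives of order $N$, so their result does not apply under Assumption \ref{assum:schatten} with fixed $\lambda$.

We will show that, for $\Lambda\ge 1$ and $N\le d/2$, the minimax error on $\cC_p(\lambda)$ is
\begin{equation}\label{eq:rate}
\mathcal{R}_N=\frac{\sqrt d}{N^{3/2}}\min\Big\{1,\frac{\Lambda}{N}\Big\},
\end{equation}
up to a factor $\sqrt{\log d}$ which is absent for $p=2$. Thus no algorithm can recover the power of $d$ lost in \eqref{eq:holder}. This proves the remark of \cite{PW24} for pathwise guarantees, which are the kind that their local error estimates provide and that multilevel estimators use \citep{chada2023unbiased}. It is not a lower bound for sampling. Indeed, \cite{CCLZ26} obtain a $\tilde{\mathcal{O}}(d^{1/4})$ Wasserstein guarantee for an exponential midpoint scheme with no third derivatives, through cancellations that hold in law.

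The hard potentials are constructed in Section \ref{sec:ridge}, and Section \ref{sec:information} bounds what $N$ queries can learn about them. A matching integrator is analyzed in Section \ref{sec:local}. The main theorems are stated in Section \ref{sec:main}.

\subsection{Random ridge potentials}\label{sec:ridge}

As in \cite{CLW21}, we add many nonnegative bumps with unknown coefficients to a linear force. We place the bumps along many more than $d$ directions. Each ridge function is rough, but their sum has small derivatives in operator norm because of cancellation between directions.

Fix a smooth $\chi\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_{i\in\mathbb{Z}}\chi(s-i)=1$. For an integer $M\ge2$ and $j=1,\dots,M$, put
\[
\chi_j(s)=\sum_{i\equiv j\ (\mathrm{mod}\ M)}\chi(Ms-i).
\]
These functions are $1$-periodic, they sum to one, and $\int_0^1\chi_j=1/M$. Every $s$ lies in the support of at most two of them, and $|\chi_j^{(k)}|\lesssim_k M^k$.

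Let $\Omega$ be either the standard basis of $\RR^d$ or the cube $\{\pm d^{-1/2}\}^d$. In both cases $\Omega$ consists of unit vectors and
\begin{equation}\label{eq:frame}
\frac1{|\Omega|}\sum_{\omega\in\Omega}\omega\omega^T=\frac1d I_d .
\end{equation}
Fix an amplitude $A\in(0,\frac12]$ and set $b=A\sqrt{d/|\Omega|}$. For $a=(\omega,j)\in\cI:=\Omega\times\{1,\dots,M\}$ and $\theta\in\RR^{\cI}$, define
\[
g_a(x)=b\int_0^{\omega\cdot x}\chi_j(s)\,ds,\qquad
G_\theta=\sum_{a\in\cI}\theta_ag_a,\qquad
f_\theta(x)=\tfrac12\|x\|^2+G_\theta(x).
\]

The initial position $x_0=x(0)$ carries information about $\theta$, since its law depends on $f_\theta$. We handle this with the planting device from the study of random constraint satisfaction problems \citep{ACO08}. Let $\nu$ be the probability density on $[-1,1]$ proportional to $(1-t^2)^4$, extended by zero. We give $(\theta,x_0)$ the joint density proportional to
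\begin{equation}\label{eq:planted}
e^{-f_\theta(x_0)}\prod_{a\in\cI}\nu(\theta_a),
\end{equation}
and draw $v(0)\sim\mathcal{N}(0,I_d)$, $W$ and the seed independently. Given $\theta$, the initial state has the invariant law for $f_\theta$. Given $x_0$, the $\theta_a$ are independent, with densities proportional to $\nu(t)e^{-tg_a(x_0)}$.

\begin{lemma}\label{lem:planted}
Under \eqref{eq:planted},
\[
\EE\big\|\EE(\theta\mid x_0)\big\|^2\le d
\qquad\text{and}\qquad
\EE\sum_{a\in\cI}(1-\theta_a^2)^{-2}\lesssim|\cI| .
\]
\end{lemma}
\begin{proof}
For fixed $\omega$, the numbers $g_{(\omega,j)}(x)$ have a common sign and sum to $b\,\omega\cdot x$. Hence $\sum_ag_a(x)^2\le A^2\|x\|^2\le\|x\|^2/4$ by \eqref{eq:frame}. As $\nu$ is even and supported in $[-1,1]$, we have $1\le\int\nu(t)e^{-ts}dt\le e^{s^2/2}$. So the density of $x_0$ with respect to $\mathcal{N}(0,I_d)$ is at most $e^{\|x\|^2/8}$. It follows that $\EE e^{\|x_0\|^2/4}\le2^d$, and Jensen's inequality gives
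\begin{equation}\label{eq:tilt}
\EE\sum_ag_a(x_0)^2\le\tfrac14\EE\|x_0\|^2\le d .
\end{equation}

Let $\EE_s$ denote expectation under the density proportional to $\nu(t)e^{-ts}$. The mean $\EE_st$ vanishes at $s=0$, and its derivative in $s$ is minus a variance, so $|\EE_st|\le|s|$. With \eqref{eq:tilt} this proves the first claim. For $s\ge0$, the substitution $u=1+t$ gives
\[
\EE_s(1-t^2)^{-2}=\frac{\int_0^2u^2(2-u)^2e^{-su}du}{\int_0^2u^4(2-u)^4e^{-su}du}
\lesssim\frac{(1+s)^{-3}}{(1+s)^{-5}}\lesssim1+s^2,
\]
where we restricted the denominator to $u\le1/(1+s)$. The case $s<0$ is symmetric. The second claim now follows from \eqref{eq:tilt} and $d\le|\cI|$.
\end{proof}

The next lemma quantifies the cancellation. For $k\ge2$, define the seminorm
\[
D_k(\theta)=\sup_{x\in\RR^d}\|\nabla^kG_\theta(x)\|_{\op}.
\]
We use Dudley's inequality \citep[Theorem 8.1.3]{Vershynin18} in the following form. If a random vector $Y$ has independent centered coordinates bounded by $2$, and the set $T$ contains $0$ and has Euclidean covering numbers $\mathsf{N}(T,s)$, then
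\[
\EE\sup_{y\in T}|\langle Y,y\rangle|\lesssim\int_0^\infty\sqrt{\log\mathsf{N}(T,s)}\,ds .
\]

\begin{lemma}\label{lem:derivatives}
Let $\Omega$ be the cube, let $k\ge2$, and put $\sigma_k=A(M/\sqrt d)^{k-1}$. Then $D_k(\theta)\lesssim_k\sigma_k\|\theta\|$ for all $\theta\in\RR^\cI$, and under \eqref{eq:planted},
\[
\EE D_k(\theta)\lesssim_k\sigma_k\sqrt{d\log(dM)}=AM\Big(\frac M{\sqrt d}\Big)^{k-2}\sqrt{\log(dM)} .
\]
\end{lemma}
\begin{proof}
We have $\nabla^kG_\theta(x)[u,\dots,u]=\langle\theta,y(x,u)\rangle$, where
\[
y(x,u)_{(\omega,j)}=b\,\chi_j^{(k-1)}(\omega\cdot x)\,(\omega\cdot u)^k .
\]
This vector has period $\sqrt d$ in each coordinate of $x$. By polarization,
\[
D_k(\theta)\lesssim_k\sup_{y\in T}|\langle\theta,y\rangle|,\qquad
T=\big\{y(x,u):\ x\in[0,\sqrt d]^d,\ \|u\|\le1\big\}.
\]
The inequalities of H\"older and Khintchine give, for all vectors $u_1,\dots,u_n$,
\begin{equation}\label{eq:khintchine}
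\frac1{|\Omega|}\sum_{\omega}\prod_{i=1}^n(\omega\cdot u_i)^2\lesssim_n d^{-n}\prod_{i=1}^n\|u_i\|^2 .
\end{equation}
For each $\omega$, at most two values of $j$ contribute to $y$ or its derivatives. Since $b^2|\Omega|=A^2d$, we obtain from \eqref{eq:khintchine}, for $\|u\|\le1$ and any $z\in\RR^d$,
\[
\|y\|\lesssim_k\sigma_k,\qquad
\|\partial_uy[z]\|\lesssim_k\sigma_k\|z\|,\qquad
\|\partial_xy[z]\|\lesssim_k\sigma_k\frac{M}{\sqrt d}\|z\| .
\]
The first of these bounds proves the first claim.

In the variables $(Mx/\sqrt d,u)$, the set $T$ is the image of $[0,M]^d\times\{\|u\|\le1\}$ under a map whose size and Lipschitz constant are at most $K\sigma_k$, where $K$ depends only on $k$. Hence $\log\mathsf{N}(T,sK\sigma_k)\lesssim d\log(dM/s)$ for $s<1$, and this logarithm is zero for $s\ge1$. Let $\mu=\EE(\theta\mid x_0)$. Dudley's inequality, applied conditionally on $x_0$, yields
\[
\EE D_k(\theta-\mu)\lesssim_k\sigma_k\sqrt{d\log(dM)} .
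\]
Finally, $\EE D_k(\mu)\lesssim_k\sigma_k\EE\|\mu\|\le\sigma_k\sqrt d$ by Lemma \ref{lem:planted}.
\end{proof}

When $M\le\sqrt d$, the bound for every higher derivative is thus of no larger order than the bound for the Hessian.

\subsection{The information in $N$ queries}\label{sec:information}

A query meets at most two bumps in each direction. We first show that, however these bumps are chosen, the trajectory spends little time in them.

\begin{lemma}\label{lem:occupation}
Let $f$ satisfy Assumption \ref{assum:convex}, let $\omega$ be a unit vector, and let $\delta\in(0,1]$. There is a random variable $\Theta_\omega$ with $\EE\Theta_\omega\lesssim\delta^{1/6}$ such that
\[
\int_0^1\varphi(\omega\cdot x(t))\,dt\le\Theta_\omega
\]
simultaneously for all continuous $1$-periodic $\varphi:\RR\to[0,1]$ with $\int_0^1\varphi\le\delta$.
\end{lemma}
\begin{proof}
Put $y=\omega\cdot x$ and $u=\omega\cdot v=\dot y$. At each time $u\sim\mathcal{N}(0,1)$, and integration by parts under $\pi^*$ gives $\EE(\omega\cdot\nabla f(x))^2=\EE\,\omega^T\cH(x)\omega\le2$. By \eqref{eq:ULD}, $\EE|u(s)-u(t)|\lesssim|s-t|^{1/2}$ for $s,t\in[0,1]$.

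Split $[0,1]$ into $n$ equal intervals and let $I=[t,t+1/n]$ be one of them. The integral $\int_I\varphi(y)u\,ds$ equals the integral of $\varphi$ from $y(t)$ to $y(t+1/n)$, so its absolute value is at most $\delta(1+\int_I|u|\,ds)$. Therefore
\[
|u(t)|\int_I\varphi(y)\,ds\le B_I:=\delta\Big(1+\int_I|u|\,ds\Big)+\int_I|u(s)-u(t)|\,ds,
\]
and $\EE B_I\lesssim\delta+n^{-3/2}$. For any $r>0$ it follows that
\[
\int_I\varphi(y)\,ds\le\frac1n\mathbf{1}_{\{|u(t)|\le r\}}+\frac{B_I}r .
\]
Let $\Theta_\omega$ be the sum of the right-hand sides over the $n$ intervals. It does not depend on $\varphi$, and $\EE\Theta_\omega\lesssim r+(n\delta+n^{-1/2})/r$. Take $n=\lceil\delta^{-2/3}\rceil$ and $r=\delta^{1/6}$.
\end{proof}

From now on $M=M_0N$, where $M_0\ge2$ is an absolute integer, chosen so that $\delta=2/M_0$ gives $\EE\Theta_\omega\le1/32$. The following proposition is proved by the integration by parts behind the van Trees inequality \citep[see][]{GillLevit95}, carried out along directions that the queries cannot see.

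\begin{proposition}\label{prop:lower}
Let $1\le N\le d/2$ and let $\cC$ be a class of potentials. Suppose that a seminorm $\|\cdot\|_*$ on $\RR^\cI$ has the following properties:
\begin{itemize}
\item[(a)] if $\|\theta\|_*\le1$, then $f_\theta\in\cC$ and $D_2(\theta)\le1/32$;
\item[(b)] $\|\theta\|_*\le\|\theta\|$ for all $\theta$;
\item[(c)] $\PP(\|\theta\|_*\le1/2)\ge1/2$ under \eqref{eq:planted}.
\end{itemize}
Then $\underline e_N(\cC)\gtrsim A\sqrt{d/N}$.
\end{proposition}
\begin{proof}
Consider an algorithm with worst-case error $e<\infty$, and run it on $f_\theta$ under \eqref{eq:planted}. Write $X=x(1)$. For a fixed input, $X$ is a smooth function of $\theta$, because \eqref{eq:ULD} is an ordinary differential equation for $(v-2W,x)$. Given $\theta$, the input has the law prescribed in Definition \ref{def:error}. So (a) implies
\begin{equation}\label{eq:risk}
\EE\big(\mathbf{1}_{\{\|\theta\|_*\le1\}}\|X-\hat X\|^2\big)\le e^2 .
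\end{equation}

\emph{First step: the conditional law of $\theta$.}
We let a query at $z$ reveal $G_\theta(z)$ and every $\theta_{(\omega,j)}$ with $\omega\cdot z\in\operatorname{supp}\chi_j$. These numbers determine $f_\theta$ near $z$, and hence the original answer. Let $\mathcal{T}$ be the $\sigma$-field generated by the input and all revealed numbers. Then $\hat X$ is $\mathcal{T}$-measurable.

Given the input, the density of $\theta$ is proportional to the compactly supported $C^2$ function
\[
\varrho(\theta)=\prod_a\nu(\theta_a)e^{-\theta_ag_a(x_0)} .
\]
Each revealed number is a linear functional of $\theta$, chosen according to the input and the earlier numbers. The vectors $\theta$ that produce the same sequence of numbers therefore form an affine subspace, which we call the fiber. Given $\mathcal{T}$, the law of $\theta$ has density proportional to $\varrho$ with respect to Lebesgue measure on the fiber. This follows by induction over the functionals. Given the past, the next functional is fixed, and either it is constant on the current fiber or Fubini's theorem applies.

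\emph{Second step: invisible directions.}
Let $S\subset\cI$ be the set of indices whose coefficients are never revealed. Let $R$ be the orthogonal projection in $\RR^d$ onto the orthogonal complement of the $N$ vectors
\[
n_l=\sum_{(\omega,j)\in S}g_{(\omega,j)}(z_l)\,\omega,\qquad l=1,\dots,N .
\]
Then $\operatorname{Tr}R\ge d/2$. Define $\mathcal{T}$-measurable vectors $U_1,\dots,U_d\in\RR^\cI$ by
\[
(U_i)_{(\omega,j)}=\mathbf{1}_{\{(\omega,j)\in S\}}\,(R\omega)_i .
\]
Each $U_i$ vanishes at the revealed indices, and $G_{U_i}(z_l)=(Rn_l)_i=0$. Hence $U_i$ is parallel to the fiber. Moreover,
\begin{equation}\label{eq:Unorm}
\sum_{i=1}^d(U_i)_a^2\le1\qquad\text{for every }a\in\cI .
\end{equation}

\emph{Third step: integration by parts.}
Let $\zeta(\theta)=\min\{1,(2-2\|\theta\|_*)_+\}$, which is $2$-Lipschitz by (b). On a fiber, $\hat X$ and $U_i$ are constant, and the directional derivative $\partial_{U_i}[(X_i-\hat X_i)\zeta\varrho]$ integrates to zero. Thus
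\begin{equation}\label{eq:ibp}
-\EE\Big(\zeta\sum_i\partial_{U_i}X_i\,\Big|\,\mathcal{T}\Big)
=\EE\Big(\sum_i(X_i-\hat X_i)\big(\zeta\,\partial_{U_i}\log\varrho+\partial_{U_i}\zeta\big)\,\Big|\,\mathcal{T}\Big).
\end{equation}
The function $\partial_{U_i}^2\varrho$ also integrates to zero on the fiber, so $\EE(\partial_{U_i}\log\varrho)^2=-\EE\,\partial_{U_i}^2\log\varrho$. The Hessian of $-\log\varrho$ is diagonal, with entries $8(1+\theta_a^2)(1-\theta_a^2)^{-2}$. By \eqref{eq:Unorm} and Lemma \ref{lem:planted},
\[
\EE\sum_i(\partial_{U_i}\log\varrho)^2\le16\,\EE\sum_a(1-\theta_a^2)^{-2}\lesssim|\cI| .
\]
Also $\sum_i(\partial_{U_i}\zeta)^2\le4\sum_i\|U_i\|^2\le4|\cI|$. The integrand on the right of \eqref{eq:ibp} vanishes when $\|\theta\|_*>1$. Taking expectations and using the Cauchy--Schwarz inequality with \eqref{eq:risk}, we find
\begin{equation}\label{eq:vantrees}
-\EE\Big(\zeta\sum_i\partial_{U_i}X_i\Big)\lesssim e\sqrt{M|\Omega|} .
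\end{equation}

\emph{Fourth step: the response of the trajectory.}
Let $\|\theta\|_*\le1$. Differentiating \eqref{eq:ULD} with respect to $\theta$ gives
\[
\frac{\partial X}{\partial\theta_{(\omega,j)}}=-b\int_0^1\chi_j(\omega\cdot x(t))\,Y_t(1)\,\omega\,dt,
\]
where the matrix $Y_t(s)$, $t\le s\le1$, solves
\[
\ddot Y_t+2\dot Y_t+\big(I_d+\nabla^2G_\theta(x(s))\big)Y_t=0,\qquad Y_t(t)=0,\quad\dot Y_t(t)=I_d .
\]
With $\cG(s)=se^{-s}\in[0,e^{-1}]$, this equation is equivalent to
\[
Y_t(s)=\cG(s-t)I_d-\int_t^s\cG(s-u)\nabla^2G_\theta(x(u))Y_t(u)\,du .
\]
Since $D_2(\theta)\le1/32$, we get first $\sup_s\|Y_t(s)\|_\op\le1$ and then $\|Y_t(1)-\cG(1-t)I_d\|_\op\le1/32$.

Let $\varphi_\omega=\sum_{j:(\omega,j)\notin S}\chi_j$ be the sum of the revealed bumps in the direction $\omega$. Then
\begin{align*}
-\sum_i\partial_{U_i}X_i
&=b\sum_\omega\int_0^1\big(1-\varphi_\omega(\omega\cdot x(t))\big)\,\langle R\omega,Y_t(1)\omega\rangle\,dt\\
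&\ge b\sum_\omega\int_0^1\Big(\cG(1-t)\|R\omega\|^2-\varphi_\omega(\omega\cdot x(t))-\frac1{32}\Big)dt .
\end{align*}
We have $\int_0^1\cG=1-2e^{-1}\ge1/4$, and $\sum_\omega\|R\omega\|^2\ge|\Omega|/2$ by \eqref{eq:frame}. At most $2N$ bumps are revealed in each direction, so $\int_0^1\varphi_\omega\le2/M_0$. Lemma \ref{lem:occupation} applies conditionally on $\theta$, and it covers the random function $\varphi_\omega$ because its bound is simultaneous in $\varphi$. Hence
\[
-\EE\Big(\sum_i\partial_{U_i}X_i\,\Big|\,\theta\Big)\ge b|\Omega|\Big(\frac18-\frac1{32}-\frac1{32}\Big)=\frac{b|\Omega|}{16}
\qquad\text{if }\|\theta\|_*\le1 .
\]
By (c), $\EE\zeta\ge1/2$, so the left side of \eqref{eq:vantrees} is at least $b|\Omega|/32$. We conclude that the worst-case error is $\gtrsim b\sqrt{|\Omega|/M}=A\sqrt{d/M}$.
\end{proof}

\section{Non-asymptotic guarantees and their optimality}

In \cite{Sanz-Serna2021} an integrator is described by its one-step map $\psi_h$, which is compared with the exact map $\phi_h$ driven by the same Brownian increments. We also allow $\psi_h$ to use fresh independent randomness at each step. Errors are measured in the norm $\|\xi\|_{L^2,P}^2=\EE(\|v+x\|^2+\|x\|^2)$, which is equivalent to the usual $L^2$ norm with absolute constants. The following is their Assumption 22, together with a stability bound that is weaker than their contractivity. We impose it for every coupling, which is how it is verified for UBU.

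\begin{assumption}\label{assum:local}
Let $(\hat\xi,\xi)$ be any square integrable pair, independent of the randomness of the step, with $\hat\xi\sim\pi^*$. Put $\Delta=\psi_h(\hat\xi)-\psi_h(\xi)$. Then $\phi_h(\hat\xi)-\psi_h(\hat\xi)=\alpha+\beta$, where
\begin{gather*}
\|\Delta\|_{L^2,P}\le(1+C_0h)\|\hat\xi-\xi\|_{L^2,P},\qquad
|\langle\Delta,\alpha\rangle_{L^2,P}|\le C_0h\|\hat\xi-\xi\|_{L^2,P}\|\alpha\|_{L^2,P},\\
\|\alpha\|_{L^2,P}\le C_1h^{q+1/2},\qquad\|\beta\|_{L^2,P}\le C_2h^{q+1}.
\end{gather*}
\end{assumption}

The passage from local to global error is standard.

\begin{lemma}\label{lem:global}
Suppose that Assumption \ref{assum:local} holds for $h=1/n$. Then the iterates $\xi_{k+1}=\psi_h(\xi_k)$ with $\xi_0=\xi(0)$ satisfy $\|\xi(1)-\xi_n\|_{L^2}\lesssim_{C_0}(C_1+C_2)h^q$.
\end{lemma}
\begin{proof}
Let $E_k=\|\xi(kh)-\xi_k\|_{L^2,P}$, and apply the assumption to the pair $(\xi(kh),\xi_k)$. This gives
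\begin{align*}
E_{k+1}^2&\le(1+h)\|\Delta+\alpha\|_{L^2,P}^2+(1+h^{-1})\|\beta\|_{L^2,P}^2\\
&\le(1+h)\big((1+C_0h)^2+C_0^2h^2\big)E_k^2+(4C_1^2+2C_2^2)h^{2q+1}.
\end{align*}
Iterate $n$ times, starting from $E_0=0$.
\end{proof}

\subsection{The local error of an antithetic integrator}\label{sec:local}

Let $\cE(t)=e^{-2t}$ and $\cF(t)=(1-e^{-2t})/2$. We describe one step from $(v,x)$ on the time interval $[0,h]$. Draw $\tau_+$ uniformly from $[0,h]$, put $\tau_-=h-\tau_+$, and let
\[
y_s=x+\cF(s)v-\frac{s^2}2\nabla f(x),\qquad
\rho_s=2\int_0^s\cF(s-u)\,dW(u),\qquad
\bar\rho=\frac1h\int_0^h\rho_s\,ds .
\]
The new state $(v',x')=\psi_h(v,x)$ is
\begin{align}
v'&=\cE(h)v-\frac h2\sum_\pm\cE(h-\tau_\pm)\nabla f(y_{\tau_\pm}+\bar\rho)+2\int_0^h\cE(h-s)\,dW(s),\label{eq:scheme_v}\\
x'&=x+\cF(h)v-\frac h2\sum_\pm\cF(h-\tau_\pm)\nabla f(y_{\tau_\pm}+\bar\rho)+\rho_h.\label{eq:scheme_x}
\end{align}
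A step needs three gradients and three jointly Gaussian vectors, and it does not depend on $p$ or $\lambda$. The random node comes from \cite{ShenLee19} and the antithetic pair from the quadrature rule of \cite{Haber67}. Matching the time integral of the noise, as $\bar\rho$ does, is an idea used by \cite{FLO21}. The order $5/2$ that we obtain is familiar from randomized ODE solvers in fixed dimension \citep{HM08}. What matters here is the dependence on $d$, which comes from the following finite-difference counterpart of the Gaussian chaos bound in \cite{PW24}.

\begin{lemma}\label{lem:gaussian}
Let $f\in\cC_2(\Lambda)$, $x\in\RR^d$ and $Z\sim\mathcal{N}(0,I_d)$. For every $\sigma\ge0$,
\[
\|\nabla f(x+\sigma Z)-\nabla f(x)-\sigma\cH(x)Z\|_{L^2}\le2\sigma\sqrt d\,\min\{1,\Lambda\sigma\}.
\]
\end{lemma}
\begin{proof}
Call the remainder $Q(Z)$. Assumption \ref{assum:convex} gives $\|Q(Z)\|\le2\sigma\|Z\|$, which is the first bound. The Jacobian of $Q$ is $\sigma(\cH(x+\sigma Z)-\cH(x))$, and its Frobenius norm is at most $\Lambda\sigma^2\|Z\|$. By the Gaussian Poincar\'e inequality, $\EE\|Q-\EE Q\|^2\le\Lambda^2\sigma^4d$. Gaussian integration by parts gives, for a unit vector $u$,
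\[
u\cdot\EE Q=\int_0^\sigma\EE\big(u^T\cH(x+sZ)Z\big)\,ds
=\int_0^\sigma s\,\EE\operatorname{Tr}\big(\cH'(x+sZ)[u]\big)\,ds\le\tfrac12\Lambda\sigma^2\sqrt d .
\]
Hence $\|Q\|_{L^2}\le\frac{\sqrt5}2\Lambda\sigma^2\sqrt d$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $f\in\cC_2(\Lambda)$ with $\Lambda\ge1$, let $h\le1$, and put $\eta=\min\{1,\Lambda h\}$. The integrator \eqref{eq:scheme_v}--\eqref{eq:scheme_x} satisfies Assumption \ref{assum:local} with $q=3/2$, $C_0\lesssim1$ and $C_1,C_2\lesssim\eta\sqrt d$.
\end{proposition}
\begin{proof}
Let $\hat\xi=(v,x)\sim\pi^*$, and let $x(s)$ be the exact position started from $\hat\xi$. In this proof $\mathcal{O}(r)$ denotes a random vector of $L^2$ norm $\lesssim r$. Note that $h\le\eta$.

By stationarity, $\EE\|\nabla f(x)\|^2=\EE\operatorname{Tr}\cH(x)\le2d$ and $\nabla f(x(s))-\nabla f(x)=\mathcal{O}(s\sqrt d)$. Variation of constants gives
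\[
x(s)=x+\cF(s)v+\rho_s-\int_0^s\cF(s-u)\nabla f(x(u))\,du .
\]
Since $0\le t-\cF(t)\le t^2$, it follows that for $s\le h$,
\begin{equation}\label{eq:predictor}
x(s)=y_s+\rho_s+\mathcal{O}(h^3\sqrt d),\qquad y_s=x+sv+\mathcal{O}(h^2\sqrt d).
\end{equation}
With $w(s)=(\cE(h-s),\cF(h-s))\in\RR^2$, the local error is
\begin{equation}\label{eq:localerror}
\ell:=\phi_h(\hat\xi)-\psi_h(\hat\xi)
=\frac h2\sum_\pm w(\tau_\pm)\otimes\nabla f(y_{\tau_\pm}+\bar\rho)-\int_0^hw(s)\otimes\nabla f(x(s))\,ds .
\end{equation}
We take $\beta=\EE(\ell\mid\hat\xi)$ and $\alpha=\ell-\beta$.

Each $\tau_\pm$ is uniform on $[0,h]$, so \eqref{eq:predictor} gives
\[
\beta=\int_0^hw(s)\otimes\EE\big(\nabla f(y_s+\bar\rho)-\nabla f(y_s+\rho_s)\mid\hat\xi\big)\,ds+\mathcal{O}(h^4\sqrt d).
\]
Both $\bar\rho$ and $\rho_s$ are centered isotropic Gaussian vectors, independent of $\hat\xi$, with variance $\lesssim h^3$ in each coordinate. By Lemma \ref{lem:gaussian} at the point $y_s$, both gradients have conditional mean $\nabla f(y_s)+\mathcal{O}(\eta h^{3/2}\sqrt d)$. Hence $\beta=\mathcal{O}(\eta h^{5/2}\sqrt d)$.

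Next, for fixed $s\le h$, the vectors $sv+\rho_s$ and $sv+\bar\rho$ are centered isotropic Gaussians, independent of $x$, with variance $\lesssim h^2$ in each coordinate. By \eqref{eq:predictor} and Lemma \ref{lem:gaussian} at the point $x$,
\begin{align*}
\nabla f(x(s))&=\nabla f(x)+\cH(x)(sv+\rho_s)+\mathcal{O}(\eta h\sqrt d),\\
\nabla f(y_s+\bar\rho)&=\nabla f(x)+\cH(x)(sv+\bar\rho)+\mathcal{O}(\eta h\sqrt d).
\end{align*}
By independence, the second expansion also holds at $s=\tau_\pm$. Insert both into \eqref{eq:localerror}. The antithetic rule is exact for affine functions and $\|w''\|\lesssim1$, so the terms in $\nabla f(x)$ contribute $\mathcal{O}(h^3\sqrt d)$. In the terms with $\cH(x)$, replacing $w$ by $(1,0)$ costs $\mathcal{O}(h^3\sqrt d)$. After this replacement they cancel, because
\[
\frac h2\sum_\pm(\tau_\pm v+\bar\rho)=\frac{h^2}2v+h\bar\rho=\int_0^h(sv+\rho_s)\,ds .
\]
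Thus $\ell=\mathcal{O}(\eta h^2\sqrt d)$, and the same bound holds for $\alpha$.

Finally, $\nabla f$ is $2$-Lipschitz, so \eqref{eq:scheme_v}--\eqref{eq:scheme_x} give $\|\Delta-(\hat\xi-\xi)\|\lesssim h\|\hat\xi-\xi\|$ almost surely. Since $\EE(\alpha\mid\hat\xi,\xi)=0$, the two conditions on $\Delta$ hold with $C_0\lesssim1$.
\end{proof}

\subsection{The optimal dimension dependence}\label{sec:main}

We begin with the lower bound under operator norm assumptions of arbitrary order.

\begin{theorem}\label{thm:operator}
Let $r\ge3$ and $B_3,\dots,B_r>0$. Let $\cC$ be the class of $C^r$ potentials that satisfy Assumption \ref{assum:convex} and $\sup_x\|\nabla^kf(x)\|_\op\le B_k$ for $3\le k\le r$. Then, for $1\le N\le d/2$,
\[
\underline e_N(\cC)\gtrsim_r\frac1{\sqrt{\log d}}\,\frac{\sqrt d}{N^{3/2}}\,
\min\bigg\{1,\ \min_{3\le k\le r}B_k\Big(\frac{\sqrt d}N\Big)^{k-2}\bigg\}.
\]
\end{theorem}
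\begin{proof}
Let $\Omega$ be the cube, put $B_2=1/32$, and set
\[
\|\theta\|_*=\sum_{k=2}^r\frac{D_k(\theta)}{B_k},\qquad
A=\frac{a_r}{M\sqrt{\log(dM)}}\ \min_{2\le k\le r}B_k\Big(\frac{\sqrt d}M\Big)^{k-2}.
\]
Property (a) of Proposition \ref{prop:lower} is immediate. If $a_r\in(0,1]$ is small enough, depending only on $r$, then Lemma \ref{lem:derivatives} gives $\|\theta\|_*\le\|\theta\|$ and $\EE\|\theta\|_*\le1/4$. This is (b), and (c) follows from Markov's inequality. Apply the proposition, recalling that $M=M_0N$ and hence $\log(dM)\lesssim\log d$.
\end{proof}

If every $B_k=1$ and $N\le\sqrt d$, the minimum equals one. In this range the error $d^{1/2}N^{-3/2}$ of the randomized midpoint method is therefore optimal up to the logarithm, however large $r$ is. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p\in[2,\infty]$, suppose that $\Lambda=\lambda d^{1/2-1/p}\ge1$, and let $\mathcal{R}_N$ be as in \eqref{eq:rate}. For $1\le N\le d/2$,
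\[
\frac{\mathcal{R}_N}{\sqrt{\log d}}\ \lesssim\ \underline e_N(\cC_p(\lambda))\ \le\ e_N(\cC_p(\lambda))\ \lesssim\ \mathcal{R}_N .
\]
For $p=2$ the factor $\sqrt{\log d}$ can be removed. The upper bound holds for every $N\ge1$.
\end{theorem}
\begin{proof}
For $N\ge3$, run \eqref{eq:scheme_v}--\eqref{eq:scheme_x} with $h=1/\lfloor N/3\rfloor$. The upper bound follows from \eqref{eq:holder}, Proposition \ref{prop:upper} and Lemma \ref{lem:global}. For $N\le2$, the output $\hat X=x(0)$ has error at most $\sqrt d\lesssim\mathcal{R}_N$.

Since $\|\cdot\|_{S_p}\le d^{1/p}\|\cdot\|_\op$, the class $\cC_p(\lambda)$ contains the class of Theorem \ref{thm:operator} with $r=3$ and $B_3=\lambda d^{-1/p}$. As $B_3\sqrt d=\Lambda$, this gives the lower bound.

For $p=2$, let $\Omega$ be the standard basis instead. Then $\nabla^2G_\theta$ and $\nabla^3G_\theta$ are diagonal, so
\[
D_2(\theta)\lesssim AM\|\theta\|_\infty,\qquad
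\|\nabla^3G_\theta(x)[u]\|_{S_2}\lesssim AM^2\|\theta\|_\infty\|u\| .
\]
Take $\|\theta\|_*=\frac12\|\theta\|_\infty$, and let $A$ be a small absolute multiple of $M^{-1}\min\{1,\lambda/M\}$. Then (a) and (b) hold, and (c) holds because $|\theta_a|\le1$ almost surely. Proposition \ref{prop:lower} gives $\underline e_N(\cC_2(\lambda))\gtrsim\mathcal{R}_N$.
\end{proof}

\begin{corollary}\label{cor:complexity}
Let $d\ge2$ and $1/d\le\epsilon\le1$. Let $N_p(\epsilon)$ be the least $N\ge1$ with $e_N(\cC_p(1))\le\epsilon$, and put
\[
N^*=\min\big\{d^{1/3}\epsilon^{-2/3},\ d^{\frac25(1-\frac1p)}\epsilon^{-2/5}\big\}.
\]
Then $N^*(\log d)^{-1/3}\lesssim N_p(\epsilon)\lesssim N^*$, and $N_2(\epsilon)$ is of exact order $d^{1/5}\epsilon^{-2/5}$. For fixed $p$ and $\epsilon$, we have $N_p(\epsilon)=\mathcal{O}(d^{1/4})$ if and only if $p\le8/3$, and the exponent of $d$ equals $1/3$ if and only if $p\ge6$.
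\end{corollary}
\begin{proof}
Regarding $N$ as a real variable, $\mathcal{R}_{N^*}=\epsilon$ and $N^{3/2}\mathcal{R}_N$ is nonincreasing. So $\mathcal{R}_N\le\epsilon(N^*/N)^{3/2}$ for $N\ge N^*$, and the reverse inequality holds for $N\le N^*$. Now apply Theorem \ref{thm:main}. The restriction $N\le d/2$ is harmless because $N^*\le d^{4/5}$. The two thresholds solve $\frac25(1-\frac1p)=\frac14$ and $\frac25(1-\frac1p)=\frac13$.
\end{proof}

We do not know whether the logarithm is needed when $p>2$.

We end with the constants that prompted the correction. On the Hessian Lipschitz class with $q=2$, \cite{Sanz-Serna2021} stated $C_1+C_2=\mathcal{O}(d^{1/2})$ for UBU, and the corrected estimate of \cite{PW24} gives $\mathcal{O}(d)$. The best value over all integrators lies between the two: it is $d^{3/4}$, up to the logarithm.

\begin{corollary}\label{cor:constants}
Suppose that an integrator makes at most $s$ queries per step and satisfies Assumption \ref{assum:local} for all $f\in\cC_\infty(1)$ and $h\le h_0$. Suppose that $s,q,h_0,C_0$ do not depend on $d$, and that $C_1,C_2$ depend only on $d$. Then, for all large $d$,
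\[
C_1+C_2\gtrsim_{s,C_0}\frac{d^{(2q-1)/4}}{\sqrt{\log d}} .
\]
For every $q\in[\frac32,\frac52]$, the integrator \eqref{eq:scheme_v}--\eqref{eq:scheme_x} achieves $C_1+C_2\lesssim d^{(2q-1)/4}$ with $h_0=1$.
\end{corollary}
\begin{proof}
Take $h=1/\lceil\sqrt d\,\rceil$ and $N=s/h$. For large $d$ we have $h\le h_0$ and $N\le d/2$. Theorem \ref{thm:main} and Lemma \ref{lem:global} then give
\[
\frac{d^{-1/4}}{\sqrt{\log d}}\lesssim_s\underline e_N(\cC_\infty(1))\lesssim_{C_0}(C_1+C_2)\,d^{-q/2}.
\]
For the last claim, apply Proposition \ref{prop:upper} with $\Lambda=\sqrt d$ and use $\min\{1,\sqrt d\,h\}\le(\sqrt d\,h)^{q-3/2}$.
\end{proof}

\vskip 0.2in
\end{document}
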